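# Cross-Validation of Logistic Models with Arbitrary Bases

Claude

*Autonomous unpublished manuscript*

Leave-one-out cross-validation is studied as a rule for choosing among logistic models and, more generally, among linear models fitted with a smooth convex loss of linear growth. The target function is bounded and the bases are arbitrary. For polynomially many candidates with leverages uniformly $o(\log^{-3}n)$, and under a summability condition of Li's type, the selected fit has asymptotically the smallest excess loss. The one-step Newton approximation to cross-validation can be inconsistent under the same conditions. A damped step is asymptotically optimal.

AMS subject classifications: Primary 62G05; Secondary 62J12.

Key words and phrases: cross-validation, logistic regression, leverage, Newton–Raphson, Takeuchi's criterion.

## 1. Introduction

Burman [5] showed that leave-one-out cross-validation chooses the number of knots of a generalized additive spline model as well as an oracle does, and that a Newton approximation can be used in its place. His target is the best additive approximation of Stone [18], so no model need be correct, and the dimension may be as large as $n^{1-\alpha}$. The proof uses properties of B-splines to show that every fit is uniformly close to a bounded function, after which the likelihood can be expanded.

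It is natural to ask whether these are facts about splines or about cross-validation. For least squares with a fixed design, the theorems of Li [14] and Andrews [1] involve the bases only through leverages and risks. We know of no comparable theorem for logistic regression. Here we prove one, and we find that Burman's two conclusions separate: the first holds for arbitrary bases, while the second does not.

The main special case is the following. Let $Y$ be binary with bounded log odds $f^*(X)$. Let $S_k$ be polynomially many linear spaces, of dimensions $\lambda_k$, such that $\|s\|_\infty^2\le C\lambda_kEs^2(X)$ on $S_k$ and $\max_k\lambda_k=o(n/\log^3n)$. Let $L_n(k)$ be the Kullback–Leibler loss of the maximum likelihood estimate in $S_k$. Then the cross-validated choice $\hat k$ satisfies

$$L_n(\hat k)=(1+o_p(1))\min_kL_n(k)+o_p(n^{-1}\log^3n),$$

and the last term can be dropped under Li's summability condition. The bases need not be local, $f^*$ need not be smooth, and the best approximations to $f^*$ need not be uniformly bounded. The range of dimensions cannot be enlarged by more than a factor of order $\log^2n$.

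Under the same assumptions, a correct model of dimension about $n^{4/5}$ can have a fit whose supremum norm diverges and whose observed information has exponentially small eigenvalues (Theorem 3.4). Cross-validation is still optimal there. The one-step approximation, which is Takeuchi's criterion [20], selects a model whose loss does not tend to zero. Thus the equivalence of the two criteria found by M. Stone [19] in fixed dimension can fail even though all population leverages tend to zero.

The proof therefore cannot proceed by expanding the leave-one-out fits. We use convexity to bound the cross-validated criterion from *below*, simultaneously for all models, without locating those fits (Lemma 4.2). An *upper* bound is needed only at the best model. There it follows from the lower bound, because cross-validation is nearly unbiased.

The closest earlier results for general likelihoods concern information criteria. Flynn, Hurvich, and Simonoff [9] proved the efficiency of AIC in generalized linear models. Ding, Diao, Zhou, and Tarokh [8] proved that of Takeuchi's criterion, and they remark that the behaviour of leave-one-out cross-validation for misspecified nonlinear models is unclear. These works rest on expansions about the pseudo-true parameter; the expansions of Basu, Feng, and Lv [3] assume a dimension $o(n^{1/3})$. Navarro and Saumard [15] treat $V$-fold methods for least squares with strongly localized bases. Chardon, Lerasle, and Mourtada [6] bound the excess logistic risk up to constants for Gaussian and other regular designs. Rad and Maleki [17] and Park and Lee [16] study Newton approximations as estimates of the prediction error in high dimensions.

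Section 2 gives the conditions and examples. Section 3 contains the main results and the counterexample. Technical lemmas are stated in Section 4. The main results are proved in Section 5 and the lemmas in Section 6.

## 2. Losses and Linear Models

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. The covariate $X$ takes values in any measurable space and has law $G$. We write $P$ for expectation over $(X,Y)$ and $P_n$ for the sample average. Everything below may depend on $n$, except for a constant $C_0\ge1$. The letters $c$ and $C$ denote positive constants depending only on $C_0$.

Let $\rho(y,u)$ be a loss function; in the notation of [5], $\rho(y,u)=-yb_1(u)-b_2(u)$. Primes denote derivatives in $u$.

**Condition 1.** *Each $\rho(y,\cdot)$ is convex and twice differentiable, and for all $u,v$,*

$$|\rho'(y,u)-\rho'(y,v)|\le C_0\min(|u-v|,1),\qquad|\rho''(y,u)-\rho''(y,v)|\le C_0|u-v|.$$

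It follows that $0\le\rho''\le C_0$, so the second bound also holds with $\min(|u-v|,1)$.

Let $S_k$, $k\in\mathcal K_n$, be a finite list of linear spaces of bounded functions of $x$, with dimensions $1\le\lambda_k<\infty$. Let $f^*$ be the target function, and put $\psi=-\rho'(Y,f^*(X))$ and $w=\rho''(Y,f^*(X))$.

**Condition 2.** (a) *$|f^*|\le C_0$, $E(w\mid X)\ge1/C_0$, and $E(e^{|\psi|/C_0}\mid X)\le2$.*

(b) *$P\psi s=0$ for $s=f^*$ and for every $s$ in every $S_k$.*

Part (b) holds if $f^*$ minimizes the expected loss over a linear class containing all the $S_k$. So $f^*$ may be the true response function or its best additive approximation. The excess loss of a function $s$ is

$$L(s)=P\{\rho(Y,s(X))-\rho(Y,f^*(X))\}.$$

If $\varphi$ is the vector of basis functions of $S_k$, let

$$N_k=\sup_{0\ne s\in S_k}\frac{\|s\|_\infty^2}{Ps^2}=\sup_x\varphi(x)^{\mathsf T}(P\varphi\varphi^{\mathsf T})^{-1}\varphi(x).$$

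Then $N_k\ge\lambda_k$, and $N_k/n$ is the largest population leverage. Let $\ell_n=\log(n|\mathcal K_n|)$.

**Condition 3.** *$\epsilon_n:=(\max_kN_k\,\ell_n^3/n)^{1/2}\to0$.*

Define

$$B_k=\min_{s\in S_k}L(s),\qquad\tau_k=\operatorname{tr}\{(Pw\varphi\varphi^{\mathsf T})^{-1}P\psi^2\varphi\varphi^{\mathsf T}\},\qquad R_k=B_k+\frac{\tau_k}{2n}.$$

Fix a sequence $a_n\in[0,1]$. The case of main interest is $a_n=0$.

**Condition 4.** *For every $\delta>0$, $\ \sum_k\exp\{-\delta n(R_k+a_n)/\sqrt{N_k}\}\to0$.*

Call the problem *balanced* if $N_k\le C_0\lambda_k$ for all $k$ and $E(\psi^2\mid X)\ge1/C_0$. Then $\tau_k\ge cN_k$, and so

$$n(R_k+a_n)/\sqrt{N_k}\ge c\{n(R_k+a_n)\}^{1/2}.$$

In a balanced problem satisfying Conditions 1–3, Condition 4 therefore always holds with $a_n=\ell_n^3/n$. It holds with $a_n=0$ under Li's condition that $\sum_k(nR_k)^{-m}\to0$ for some $m>0$.

**Example 1.** Binomial-logit. Here $\rho(y,u)=n_0\log(1+e^u)-yu$. Condition 1 holds, and Condition 2(a) reduces to the boundedness of $f^*$. For binary $Y$, the lower bound on $E(\psi^2\mid X)$ is then automatic.

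**Example 2.** Robust regression. The losses $\log\cosh(y-u)$ and $\{1+(y-u)^2\}^{1/2}$ satisfy Condition 1. Their scores are bounded, so no moments of $Y$ are needed.

**Example 3.** Bounded covariates. Let $\varphi_1,\varphi_2,\dots$ be uniformly bounded functions whose second moment matrices have eigenvalues bounded away from zero. Any span of $\lambda$ of them has $N=O(\lambda)$. This covers bounded covariates with arbitrary dependence subject to the eigenvalue bound, and trigonometric series when the design density is bounded below.

**Example 4.** Additive splines. Let $G$ have a density bounded above and below on $[0,1]^p$. Let $S_k$ consist of the additive splines of fixed degree with $k_j\le K_n$ equispaced knots in the $j$th coordinate. Then $N_k=O(\lambda_k)$, and Condition 3 holds if $K_n=o(n/\log^3n)$.

Suppose also that Conditions 1 and 2 hold, the problem is balanced, the law of $(X,Y)$ is fixed, and $f^*$ is not a.e. equal to such a spline. Each term of $\sum_k(nR_k)^{-p-1}$ tends to zero and is $O(\lambda_k^{-p-1})$, which is summable over $k\in\mathbb N^p$. So Condition 4 holds with $a_n=0$. The same argument applies to nested lists in Example 3.

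## 3. Estimates of $f^*$ and Cross-Validated Estimates

**a.** Let

$$l_n(s)=P_n\{\rho(Y,s(X))-\rho(Y,f^*(X))\}.$$

Let $\hat s_k$ minimize $l_n$ over $S_k$, and let $\hat s_{ki}$ be the corresponding estimate computed without $(X_i,Y_i)$. Ties are resolved by any measurable rule that uses only the observations being fitted. Put $L_n(k)=L(\hat s_k)$; the sign is opposite to that of [5]. The cross-validated criterion is

$$\hat L_n(k)=n^{-1}\sum_i\{\rho(Y_i,\hat s_{ki}(X_i))-\rho(Y_i,f^*(X_i))\}.\tag{3.1}$$

The terms involving $f^*$ do not affect any minimization.

Let $\hat\psi_i=-\rho'(Y_i,\hat s_k(X_i))$ and $\hat w_i=\rho''(Y_i,\hat s_k(X_i))$. For $\kappa\ge0$ define

$$\hat L_n^{(\kappa)}(k)=l_n(\hat s_k)+n^{-2}\sum_i\hat\psi_i^2v_i,\qquad v_i=\varphi(X_i)^{\mathsf T}\{P_n(\hat w+\kappa)\varphi\varphi^{\mathsf T}\}^{-1}\varphi(X_i).\tag{3.2}$$

For $\kappa=0$ this is the one-step approximation (3.9) of [5]. For $\kappa>0$ the Newton step is damped, a familiar device in influence computations [12]. A loss or criterion is set equal to $+\infty$ if a fit or an inverse that it requires does not exist.

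We call a data-dependent index $\hat k$ *asymptotically optimal* if

$$\frac{L_n(\hat k)+a_n}{\min_kL_n(k)+a_n}\to^P1.$$

The first result identifies the loss of every candidate.

**Theorem 3.1.** *Under Conditions 1–4, all the $\hat s_k$ exist with probability tending to one, and*

$$\max_k|L_n(k)-R_k|/(R_k+a_n)\to^P0.$$

The next is the main result of the paper.

**Theorem 3.2.** *Under Conditions 1–4, any minimizer of $\hat L_n$ is asymptotically optimal.*

The following criteria need only one fit per model. Let $k^*$ minimize $R_k$.

**Theorem 3.3.** *Under Conditions 1–4, any minimizer of each of the following is asymptotically optimal:*

(a) *$\hat L_n^{(\kappa_n)}$, if $\kappa_n\to0$ and $\epsilon_n/\kappa_n\to0$;*

(b) *$\hat L_n^{(0)}$, if $N_{k^*}(R_{k^*}+a_n)\to0$;*

(c) *Akaike's criterion $l_n(\hat s_k)+\lambda_k/n$, if $E(\psi^2\mid X)=E(w\mid X)$.*

*Remarks.* 1. For a histogram with $\lambda\le n$ equiprobable cells, $N=\lambda$. Suppose the responses are fair coin tosses and $\lambda\log n/n\to\infty$. With probability tending to one some nonempty cell has all its responses equal, and the logistic estimate does not exist. So for polynomial lists Condition 3 is sharp up to a factor $\log^2n$.

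2. Neither Condition 1 nor the factor $\sqrt{N_k}$ in Condition 4 can simply be dropped. Let $X\in\{0,1,2\}$, with $(G\{1\},G\{2\})$ equal to either $(1/n,2/n)$ or $(2/n,1/n)$. Let $Y$ follow the logit, normal, or Poisson model with $f^*\equiv1$. For $j=1,2$, let $S_j$ be spanned by $1+h1_{\{j\}}$, where $h=\log\log n$. Then $N_j\sim h^2$, and $nR_j$ has order $h$, $h^2$, or $e^h$ in the three cases.

With probability tending to $e^{-3}$ only $X=0$ is observed. The data then carry no information about which design holds. Both fitted coefficients are $1+O_p(n^{-1/2})$, and the ratio of the larger loss to the smaller tends to 2. So no rule is optimal, with $a_n=0$, under both designs. In the logit case $nR_j\asymp\sqrt{N_j}$, and Condition 4 just fails. In the other two cases Conditions 2–4 hold and Condition 1 fails.

3. Suppose that in a normal or Poisson model all the fits, including the leave-one-out fits, are bounded by a constant with probability tending to one. The cumulant function can then be altered outside a compact interval so that Condition 1 holds, without changing any fit, loss, or criterion on that event. The theorems apply with $R_k$ computed from the altered loss. We do not treat unbounded $f^*$, nonsmooth losses, or penalized fits.

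**b.** *A counterexample.* In a balanced problem, the extra assumption in Theorem 3.3(b) forces $\lambda_{k^*}=o(\sqrt n)$. Some extra assumption is needed.

Let $J=\lfloor n^{4/5}\rfloor$ and $m=\lfloor n^{1/5}\rfloor$. Let $X$ take the values $0,1,\dots,J$ and $(j,+),(j,-)$ for $j\le m$. The value $0$ has probability $1/2$, and the others are equally likely. Let $Y$ be independent of $X$ with $P(Y=1)=3/4$ and $P(Y=0)=1/4$. Use the logit loss, so that $f^*\equiv\log3$. Let $S_1$ consist of the functions

$$s(x)=\beta_x\quad(0\le x\le J),\qquad s(j,\pm)=u\pm\alpha_j,\qquad u=\beta_0+n^{1/4}\Big(J^{-1}\sum_{x=1}^J\beta_x-\beta_0\Big),\tag{3.3}$$

where the $\beta_x$ and $\alpha_j$ are free. Let $S_2$ be spanned by $1_{\{0\}}$.

Then $f^*\in S_1$, $\lambda_1\sim n^{4/5}$, $N_1\le2(J+2m)$, and $R_1=\lambda_1/(2n)$. Also $N_2=2$, and $B_2$ is a positive constant. So Conditions 1–4 hold with $a_n=0$.

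**Theorem 3.4.** *In this example, with probability tending to one,*

$$\|\hat s_1-f^*\|_\infty\ge cn^{1/20}\qquad\text{and}\qquad\hat L_n^{(0)}(1)\ge\exp(cn^{1/20}).$$

*With probability tending to one, the one-step criterion selects $S_2$, whose loss is bounded away from zero, while cross-validation selects $S_1$, whose loss is $(\frac12+o_p(1))n^{-1/5}$.*

We have not determined the smallest dimension at which such a failure can occur.

## 4. Technical Results

We first record three known inequalities. Part (a) is Talagrand's inequality as given by Klein and Rio [11]. Part (b) is the matrix Chernoff bound [21]. Part (c) is the dual Sudakov inequality [13, (3.15)].

**Lemma 4.1.** (a) *Let $U=\sup_g(P_n-P)g$ over a separable class with $|g|\le M$ and $Pg^2\le\sigma^2$. For all $z>0$, with probability at least $1-2e^{-z}$,*

$$|U-EU|\le C\big[\{(\sigma^2+M\,EU)z/n\}^{1/2}+Mz/n\big].$$

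(b) *Let $A_i$ be i.i.d. nonnegative definite $\lambda\times\lambda$ matrices with $EA_i=I$ and $\|A_i\|\le M$. For $0<u\le1$, $\ \Pr(\|n^{-1}\sum A_i-I\|>u)\le2\lambda e^{-nu^2/(3M)}$.*

(c) *Let $d$ be a norm on a Euclidean space and $g$ a standard normal vector. A Euclidean ball of radius $b$ can be covered by at most $\exp\{Cb^2(E\,d(g))^2/u^2\}$ sets of $d$-diameter at most $u$.*

From now on we fix one space $S$, drop the index $k$, and write $f$ for $f^*$. The next lemma is deterministic. It is a localized form of the co-coercivity of the gradient of a smooth convex function [2]. It involves only upper bounds on the curvature.

**Lemma 4.2.** *Suppose $\hat s$ and the leave-one-out fit $\hat s_i$ exist. Let $b>0$ and $\tilde w_j=\sup_{|v|\le2b}\rho''(Y_j,\hat s(X_j)+v)$. For every $t\in S$ with $\max_j|t(X_j)|\le b$,*

$$\rho(Y_i,\hat s_i(X_i))-\rho(Y_i,\hat s(X_i))\ge2\hat\psi_it(X_i)-\sum_{j\ne i}\tilde w_jt(X_j)^2.$$

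In the remaining lemmas Conditions 1 and 2 are assumed and $n\ge3$. The numbers $\ell\ge\log n$, $\gamma$, and $z$ satisfy

$$\epsilon:=(N\ell^3/n)^{1/2}\le\gamma\le\gamma_0,\qquad1\le z\le10\ell,\tag{4.1}$$

where $\gamma_0$ is a sufficiently small constant depending only on $C_0$. Put

$$r=R+\frac{\sqrt N\,z}{\gamma^2n},\qquad T=\{s\in S:L(s)\le9r\}.\tag{4.2}$$

Give $S$ the inner product $\langle s,t\rangle=P(wst)$ and the norm $\|\cdot\|$. By Conditions 1 and 2, $C_0^{-1}Ps^2\le\|s\|^2\le C_0Ps^2$. Let $K(x,x')=K_x(x')$ be the reproducing kernel, so that $\langle K_x,s\rangle=s(x)$. Then

$$|K(x,x')|\le C_0N,\qquad\|K_x\|^2=K(x,x),\qquad\tau=P\psi^2K(X,X)\le CN.$$

Define

$$\xi=n^{-1}\sum_i\psi_iK_{X_i},\qquad\hat\tau=P_n\psi^2K(X,X),$$

so that $\langle\xi,t\rangle=P_n\psi t$ for $t\in S$. Finally let

$$D_s=\rho(Y,s(X))-\rho(Y,f(X))+\psi\,(s-f)(X),\qquad\phi(t)=\int_0^{|t|}\min(v,1)\,dv.$$

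**Lemma 4.3.** (a) *For $s\in S$, $L(s)=PD_s$ and $cP\phi(s-f)\le L(s)\le CP\phi(s-f)$.*

(b) *For $s\in S$, $\|s-f\|_\infty\le C\{\sqrt N+NL(s)\}$. In particular $T$ is compact, and $L$ attains its minimum $B$ at some $\bar s\in S$.*

(c) *We have $1/(\gamma^2n)\le r\le C$. The number $M=\max(1,\sup_T\|s-f\|_\infty)$ satisfies $M\le CN$ and $Mz/n\le C\gamma^2r$.*

The next lemma takes the place of a quadratic expansion of the likelihood. Its proof uses the iterated covering method of Bourgain, Lindenstrauss, and Milman [4], which Jambulapati, Lee, Liu, and Sidford [10] adapted to losses such as $\phi$.

**Lemma 4.4.** *With probability at least $1-Ce^{-z}$,*

$$\sup_{s\in T}|(P_n-P)D_s|\le C\gamma r\qquad\text{and}\qquad\sup_{s\in T}P_n\phi(s-f)\le Cr.$$

**Lemma 4.5.** *With probability at least $1-Ce^{-z}$, all of the following hold:*

(a) *$\max_i|\psi_i|\le C\ell$;*

(b) *$\frac12Ps^2\le P_ns^2\le2Ps^2$ and $|P_nws^2-\|s\|^2|\le C\epsilon\|s\|^2$ for all $s\in S$;*

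(c) *$|\hat\tau-\tau|\le C\epsilon nr$;*

(d) *$|\,\|\xi\|^2-\tau/n|\le C\gamma r$;*

(e) *$|P_n\psi(\bar s-f)|\le C\gamma r$;*

(f) *$G\{x:|\xi(x)|>C\epsilon\}\le n^{-10}$.*

Let $\Omega$ be the event on which the conclusions of Lemmas 4.4 and 4.5 hold. Then $\Pr(\Omega)\ge1-Ce^{-z}$.

**Lemma 4.6.** *On $\Omega$, $l_n$ has a minimizer in $S$. Every minimizer $\hat s$ belongs to $T$ and satisfies*

$$|L(\hat s)-R|\le C\gamma^{1/6}r,\qquad|l_n(\hat s)+\tau/n-R|\le C\gamma^{1/6}r.$$

**Lemma 4.7.** *On $\Omega$,*

(a) *$\hat L_n-l_n(\hat s)\ge\tau/n-C\epsilon r$;*

(b) *$|\hat L_n^{(\kappa)}-l_n(\hat s)-\tau/n|\le C(\kappa+\epsilon/\kappa)r$, if $0<\kappa\le\gamma_0$;*

(c) *$|\hat L_n^{(0)}-l_n(\hat s)-\tau/n|\le C\epsilon r$, if $Nr\le\gamma_0$.*

## 5. Proof of the Main Results

*Proof of Theorem 3.1.* Fix $\gamma\le\gamma_0$. For the space $S_k$ take $\ell=\ell_n$ and

$$z_k=\min\{10\ell_n,\ \gamma^2n(R_k+a_n)/\sqrt{N_k}\}.$$

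By Condition 4 and the definition of $\ell_n$, $\sum_ke^{-z_k}\to0$. Together with Condition 3, this shows that (4.1) holds for all $k$ when $n$ is large. It also shows that all the events $\Omega$ occur together with probability tending to one. The number $r$ for $S_k$ is at most $2(R_k+a_n)$. Since $\gamma$ is arbitrary, Lemma 4.6 proves the theorem. It also gives

$$\max_k|l_n(\hat s_k)+\tau_k/n-R_k|/(R_k+a_n)\to^P0.\tag{5.1}$$

∎

Suppose now that a criterion $\Gamma$ satisfies

$$\max_k\{R_k-\Gamma(k)\}/(R_k+a_n)\le o_p(1),\tag{5.2}$$

$$\{\Gamma(k^*)-R_{k^*}\}/(R_{k^*}+a_n)\le o_p(1).\tag{5.3}$$

If $\hat k$ minimizes $\Gamma$, then

$$(1-o_p(1))(R_{\hat k}+a_n)\le\Gamma(\hat k)+a_n\le\Gamma(k^*)+a_n\le(1+o_p(1))(R_{k^*}+a_n).$$

By Theorem 3.1, $\hat k$ is asymptotically optimal. So it suffices to verify (5.2) and (5.3).

*Proof of Theorem 3.2.* For $\Gamma=\hat L_n$, (5.2) follows from (5.1) and Lemma 4.7(a), applied on the events used above.

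For (5.3), take $S=S_{k^*}$ and write $\bar r=R+a_n$. Condition 4 implies $\sqrt N=o(n\bar r)$; in particular $n\bar r\to\infty$. Let $\tilde s_i=\hat s_i$ if this fit exists and $\|\hat s_i-f\|_\infty\le n$, and let $\tilde s_i=f$ otherwise. Let $\tilde L$ be (3.1) with $\tilde s_i$ in place of $\hat s_i$. Since $\tilde s_i$ is independent of $(X_i,Y_i)$,

$$E\tilde L=n^{-1}\sum_iEL(\tilde s_i).\tag{5.4}$$

By Conditions 1 and 2, $L(\tilde s_i)\le Cn$ and $E\tilde L^2\le Cn^2$.

Fix $\gamma\le\gamma_0$ and let $n$ be large. We apply Section 4, with $\ell=\log n$, to samples of sizes $n$ and $n-1$. In both cases $r\le C\bar rz$. Replacing $n$ by $n-1$ changes $R$ by at most $R/(n-1)$. Lemma 4.6 for the smaller sample therefore gives

$$\Pr\{L(\tilde s_i)>R+C\gamma^{1/6}\bar rz\}\le Ce^{-z},\qquad1\le z\le10\log n.$$

Integrating and using (5.4),

$$E\tilde L\le R+C\gamma^{1/6}\bar r+Cn^{-9}.\tag{5.5}$$

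Next take $z=10\log n$ in Lemmas 4.6 and 4.3(c). Except with probability $Cn^{-10}$, $\hat s_i$ exists and $\|\hat s_i-f\|_\infty\le CN\le n$. Hence $\Pr(\tilde L\ne\hat L_n)\le Cn^{-9}$. Lemmas 4.6 and 4.7(a) for the full sample now give

$$\Pr\{\tilde L<R-C\gamma^{1/6}\bar rz\}\le Ce^{-z},\qquad1\le z\le9\log n.$$

Integrate this bound, and use the Cauchy–Schwarz inequality on the remaining event of probability $Cn^{-9}$. We obtain

$$E(R-\tilde L)_+\le C\gamma^{1/6}\bar r+Cn^{-7/2}.\tag{5.6}$$

By (5.5) and (5.6),

$$E|\tilde L-R|=E(\tilde L-R)+2E(R-\tilde L)_+\le(C\gamma^{1/6}+o(1))\bar r.$$

The variable $\tilde L$ does not depend on $\gamma$. So $(\tilde L-R)/\bar r\to^P0$, and (5.3) follows. ∎

*Proof of Theorem 3.3.* (a) Both (5.2) and (5.3) follow from (5.1) and Lemma 4.7(b).

(b) We have $\hat L_n^{(0)}\ge\hat L_n^{(\kappa)}$ for all $\kappa>0$. So (5.2) follows from part (a) with $\kappa_n=\sqrt{\epsilon_n}$. At $k^*$ we have $Nr\to0$, so (5.1) and Lemma 4.7(c) give (5.3).

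(c) Here $\tau_k=\lambda_k$, and (5.1) gives both inequalities. ∎

*Proof of Theorem 3.4.* The assertion about cross-validation follows from Theorems 3.1 and 3.2. All statements below hold with probability tending to one.

Let $n_x$, $\bar Y_x$, and $\hat\mu_x$ be the count, the mean response, and the probability fitted by $S_1$ at the point $x$. Let $\nu=n/\{2(J+2m)\}\sim n^{1/5}/2$. By binomial tail bounds, $n_0\ge n/4$, and for all $x\ne0$,

$$\nu/2\le n_x\le2\nu,\qquad|\bar Y_x-3/4|\le\nu^{-1/2}\log n.$$

Put $e_x=n_x(\bar Y_x-\hat\mu_x)$ and $e=\sum_j(e_{j,+}+e_{j,-})$. The likelihood equations for (3.3) are

$$e_{j,+}=e_{j,-},\qquad e_x=-n^{1/4}e/J\quad(1\le x\le J),\qquad e_0=(n^{1/4}-1)e.\tag{5.7}$$

Since $|e|\le4m\nu$, we get $|\hat\mu_x-\bar Y_x|\le Cn^{-7/20}$ for $0\le x\le J$. Thus $\hat\beta_0=\log3+O_p(n^{-7/20})$. With $g$ the logit function, we also have, uniformly in $1\le x\le J$,

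$$\hat\beta_x=\log3+g'(\tfrac34)(\bar Y_x-\tfrac34)+\tfrac12g''(\tfrac34)(\bar Y_x-\tfrac34)^2+O(n^{-3/10}\log^3n).$$

Here $g''(3/4)>0$. Condition on the design and average over $x$. The average of the linear terms has mean zero and variance $O(1/n)$. The average of the quadratic terms has mean at least $c/\nu$ and variance $O(\nu^{-2}/J)$. Hence $J^{-1}\sum_{x=1}^J\hat\beta_x-\hat\beta_0\ge c/\nu$, and so

$$\hat u\ge cn^{1/20}.$$

For each $j$, one of the values $\hat s_1(j,\pm)$ is at least $\hat u$. This proves the first inequality.

Let $F_{j,\pm}$ be the number of zero responses at $(j,\pm)$. All these numbers are positive. We claim that $F_{j,+}=F_{j,-}$ for some $j$. By the inequalities of Chebyshev and Markov, at least $m/2$ indices $j$ have both counts within $\sqrt\nu(\log n)^{1/4}$ of $\nu$. Given the design, the $F_{j,\pm}$ are independent binomial variables. For such a $j$, the local de Moivre–Laplace theorem shows that each of $F_{j,\pm}$ takes each integer value within $\sqrt\nu$ of $\nu/4$ with probability at least $c\nu^{-1/2}e^{-C\sqrt{\log n}}$. So a tie has probability at least $\nu^{-1/2}n^{-o(1)}$. Since $m\nu^{-1/2}\asymp n^{1/10}$, the claim follows.

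Now $e_{j,\pm}=n_{j,\pm}(1-\hat\mu_{j,\pm})-F_{j,\pm}$. At a tied index, (5.7) therefore gives

$$n_{j,+}(1-\hat\mu_{j,+})=n_{j,-}(1-\hat\mu_{j,-})\le2\nu e^{-\hat u}.$$

Let $s\in S_1$ equal $\pm1$ at $(j,\pm)$ and zero elsewhere. Then $P_n\hat ws^2\le4\nu e^{-\hat u}/n$. Choose an observation $i$ with $Y_i=0$ at a member of the pair whose fitted value is at least $\hat u$. Then $\hat\psi_i^2\ge1/4$ and

$$v_i\ge s(X_i)^2/P_n\hat ws^2\ge ne^{\hat u}/(4\nu).$$

The correction in (3.2) is thus at least $e^{\hat u}/(16n\nu)$, while $l_n(\hat s_1)\ge-\log4$. This proves the second inequality. For $S_2$ the correction equals $1/n$ and $l_n(\hat s_2)\le\log2$. So $S_2$ is selected. ∎

## 6. Proof of the Results in Section 4

We use the following elementary properties of $\phi$ without comment:

$$2\phi(t)\le\phi(2t)\le4\phi(t),\qquad\phi(t-t')\le2\phi(t)+2\phi(t'),\qquad|t|\le\phi(t)+1,$$

$$\min(|t|,1)^2\le2\phi(t),\qquad\phi(t)\le t^2/\max(|t|,1)\le2\phi(t).$$

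*Proof of Lemma 4.2.* Let $\Delta=\hat s-\hat s_i$. Write $\Delta_j=\Delta(X_j)$, $t_j=t(X_j)$, and

$$q_j=\rho'(Y_j,\hat s(X_j))-\rho'(Y_j,\hat s_i(X_j)).$$

Subtracting the likelihood equations of the two fits gives

$$\sum_{j\ne i}q_js(X_j)=\hat\psi_is(X_i)\qquad\text{for all }s\in S.\tag{6.1}$$

By convexity and (6.1) with $s=\Delta$, the left side in the lemma is at least $\hat\psi_i\Delta_i=\sum_{j\ne i}q_j\Delta_j$. We claim that

$$q_j\Delta_j\ge2q_jt_j-\tilde w_jt_j^2.$$

If $|\Delta_j|\ge2b$, this holds because $q_j\Delta_j=|q_j||\Delta_j|\ge2|q_j||t_j|$. If $|\Delta_j|<2b$, then $q_j=\omega\Delta_j$ for some $0\le\omega\le\tilde w_j$, and $\omega(\Delta_j^2-2\Delta_jt_j)\ge-\omega t_j^2$. Sum over $j\ne i$ and use (6.1) with $s=t$. ∎

*Proof of Lemma 4.3.* (a) The identity follows from Condition 2(b). Let

$$W(x,v)=E\{\rho''(Y,f(x)+v)\mid X=x\}.$$

Then $E(D_s\mid X=x)$ is the value at $t=(s-f)(x)$ of $\int_0^t(t-v)W(x,v)\,dv$. The derivative of this function is at most $C_0\min(|t|,1)$ in absolute value. It is at least $c\min(|t|,1)$ in absolute value, because $W\ge0$ and $W(x,v)\ge C_0^{-1}-C_0|v|$.

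(b) Write $s=g_1+g_2$ with $g_2=(s-f)1\{|s-f|>1\}$. Then $|g_1|\le C_0+1$, and $P|g_2|\le CL(s)$ by (a). Hence

$$|s(x)|=|P(wK_xs)|\le C\|K_x\|+C\|K_x\|_\infty L(s)\le C\{\sqrt N+NL(s)\}.$$

(c) We have $B\le L(0)\le C$ and $\tau/n\le C$. By (4.1), $Nz/n\le10\gamma^2$. The bounds on $r$ follow. By (b), $M\le C(\sqrt N+Nr)$, and (4.2) gives the rest. ∎

*Proof of Lemma 4.4.* Let $F_s$ be one of $D_s$, $-D_s$, and $\phi(s-f)$. In each case $F_s=F((s-f)(X))$, where $F$ may depend on $(X,Y)$, $F(0)=0$, and $|F'(t)|\le C_0\min(|t|,1)$. Then

$$|F(t)-F(t')|^2\le C\phi(t-t')\{\phi(t)+\phi(t')\}.\tag{6.2}$$

For $|t-t'|\le1$ this follows from the mean value theorem. For $|t-t'|>1$ the left side is at most $C\phi(t-t')^2$, which again suffices.

Let $U_F=\sup_T(P_n-P)F_s$. By symmetrization,

$$EU_F\le2E\sup_Tn^{-1}\sum_i\sigma_iF_s(X_i,Y_i),$$

where the $\sigma_i$ are independent signs. By Lemma 4.1(b), the event that $Ps^2\le2P_ns^2$ for all $s\in S$ fails with probability at most $n^{-10}$. Since $|F_s|\le Cn$ on $T$, its failure contributes at most $Cn^{-9}$. Fix a sample in this event, and put

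$$d(s)=\max_i|s(X_i)|,\qquad\hat r=r+\sup_TP_n\phi(s-f).$$

Let $u_j=2^{-j}u_0$, where $u_0=Cn$ bounds the $d$-diameter of $T$. We construct nested partitions $\mathcal P_j$ of $T$ into cells of $d$-diameter at most $u_j$, starting with $\mathcal P_0=\{T\}$. If $s$ and $s'$ lie in one cell of $\mathcal P_{j-1}$, then

$$P(s-s')^2\le2P_n(s-s')^2\le C\max(u_j,1)P_n\phi(s-s')\le C\max(u_j,1)\hat r.$$

A standard normal vector $g$ in $S$, taken with the $L_2(G)$ inner product, has $E\,d(g)\le(2N\log2n)^{1/2}$. By Lemma 4.1(c), the cell can be split into at most $\exp\{CN\hat r\log n/\phi(u_j)\}$ cells of diameter at most $u_j$. Since $\phi(u_{j-1})\ge2\phi(u_j)$, summing a geometric series gives

$$\log|\mathcal P_j|\le CN\hat r\log n/\phi(u_j).\tag{6.3}$$

Choose a point in each cell, and link it to the point chosen in the parent cell. By (6.2), a link $(s,s')$ at level $j$ has $P_n(F_s-F_{s'})^2\le C\phi(u_j)\hat r$. By (6.3) and the maximal inequality for sub-Gaussian variables, the expected maximum of the signed averages over the links at level $j$ is at most

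$$C\{\phi(u_j)\hat r\log|\mathcal P_j|/n\}^{1/2}\le C\hat r(N\log n/n)^{1/2}.$$

After $C\log n$ levels $u_j\le n^{-2}$, and the remaining increment is at most $Cn^{-2}$. The term at the root has mean zero. Since $\epsilon r\ge n^{-3/2}$, we obtain, using Lemma 4.3(a),

$$EU_F\le C\epsilon E\hat r\le C\epsilon(r+EU_\phi).$$

Take $F=\phi$ and $\gamma_0$ small. This gives $EU_\phi\le C\epsilon r$, and hence $EU_F\le C\epsilon r$ in all three cases.

Finally, $|F_s|\le CM$ and $PF_s^2\le CMr$ on $T$. By Lemmas 4.1(a) and 4.3(c), $U_F\le C\gamma r$ with probability at least $1-2e^{-z}$. Both assertions follow. ∎

*Proof of Lemma 4.5.* By Condition 2(a), $\max_i|\psi_i|\le20C_0\ell$ except with probability $2e^{-10\ell}$. This proves (a). Part (b) follows from two applications of Lemma 4.1(b), in which the summands have norm at most $CN$.

(c) Let $\tilde\psi=\psi1\{|\psi|\le20C_0\ell\}$. Then $E\{(\psi-\tilde\psi)^2\mid X\}\le Cn^{-10}$. The variable $\tilde\psi^2K(X,X)$ is bounded by $C\ell^2N$. It has mean $\tau+O(n^{-9})$ and second moment at most $C\ell^2N\tau$. On the event in (a), Bernstein's inequality at level $10\ell$ gives $|\hat\tau-\tau|\le C(\epsilon\sqrt\tau+\epsilon^2)$. This suffices, since $nr\ge\max(1,\tau/2)$.

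(d) Let

$$U=\|(P_n-P)\tilde\psi K_X\|=\sup_{\|t\|\le1}(P_n-P)\tilde\psi t.$$

By Condition 2(b), $P\psi K_X=0$, and so $\|P\tilde\psi K_X\|\le Cn^{-4}$. Thus $|\,\|\xi\|-U|\le Cn^{-4}$ on the event in (a). Also $EU^2=\tau/n+O(n^{-4})$ and $EU\le C\sqrt r$.

Lemma 4.1(a) applies with variance bound $C$ and uniform bound $C\ell\sqrt N$. We have

$$z/n\le\gamma^2r,\qquad\ell\sqrt N\,z/n=(z/n)^{1/2}(\ell^2Nz/n)^{1/2}\le C\gamma^2\sqrt r.$$

So $|U-EU|\le C\gamma\sqrt r$ with probability at least $1-2e^{-z}$. Integrating the same tail bound over all levels gives $\operatorname{Var}U\le C\gamma^2r$. Hence $|U^2-EU^2|\le C\gamma r$.

(e), (f) Let $g$ be a bounded function of $x$ with $P\psi g=0$, and let $y>0$. By Condition 2(a) and Bernstein's inequality, with probability at least $1-2e^{-y}$,

$$|P_n\psi g|\le C\{(yPg^2/n)^{1/2}+y\|g\|_\infty/n\}.$$

For (e), take $g=\bar s-f$ and $y=z$. Then $\|g\|_\infty\le M$ and $Pg^2\le CMr$, and Lemma 4.3(c) applies. For (f), take $g=K_x$ and $y=20\ell$. This gives $\Pr(|\xi(x)|>C\epsilon)\le2e^{-20\ell}$ for each $x$. Fubini's theorem and Markov's inequality complete the proof. ∎

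*Proof of Lemma 4.6.* For $s\in S$,

$$l_n(s)=P_nD_s-\langle\xi,s-\bar s\rangle-P_n\psi(\bar s-f).$$

By Lemmas 4.4 and 4.5(e),

$$|l_n(s)-L(s)+\langle\xi,s-\bar s\rangle|\le C\gamma r\qquad(s\in T).\tag{6.4}$$

Let $V=\|\xi\|^2$ and $\delta=\gamma^{1/3}$. By Lemma 4.5(d), $V\le2r+C\gamma r$. We first show that

$$L(\bar s+\xi)\le B+V/2+C\gamma r,\tag{6.5}$$

$$\theta\langle\xi,s-\bar s\rangle\le L(s)-B+\theta^2V/2+C\delta r\qquad(s\in T,\ \tfrac12\le\theta\le2).\tag{6.6}$$

Put $e=\bar s-f$ and $W_0(x)=W(x,0)$. Because $\bar s$ minimizes $L$, for every $t\in S$,

$$L(\bar s+t)-B=\int\beta(x,t(x))\,dG(x),\qquad\beta(x,u)=\int_0^u(u-v)W(x,e(x)+v)\,dv\ge0.$$

Let $A_0$ be the exceptional set of Lemma 4.5(f). The functions $\xi$ and $s-\bar s$, for $s\in T$, are bounded by $Cn$. So the integrals over $A_0$ below are $O(n^{-7})$, which is at most $C\gamma r$. Outside $A_0$ we have $|\xi|\le C\gamma$.

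For (6.5), note that

$$\beta(x,\xi)\le\tfrac12\xi^2\{W_0+C_0\min(|e|,1)+C_0|\xi|\}.$$

The first term integrates to $V/2$. Outside $A_0$ the other two are at most $C\gamma\{\xi^2+\phi(e)\}$, whose integral is at most $C\gamma r$.

For (6.6), let $t=s-\bar s$, and divide the complement of $A_0$ into two parts. Let $A_1$ be the part where $|e|>\delta$. Then $G(A_1)\le Cr/\delta^2$, so

$$\int_{A_1}|\theta W_0\xi t|\,dG\le C\gamma\int_{A_1}\{\phi(t)+1\}\,dG\le C\gamma r/\delta^2=C\delta r.$$

On the other part, $W(x,e+v)\ge(1-C\delta)W_0$ for $|v|\le\delta$, and $|\theta\xi|\le\delta/2$. The concave function $u\mapsto\theta W_0\xi u-\beta(x,u)$ then has positive derivative at $-\delta$ and negative derivative at $\delta$. Its maximum is attained between these points, and is therefore at most $\theta^2W_0\xi^2/\{2(1-C\delta)\}$. Integrating, and using $\beta\ge0$ on $A_0\cup A_1$, gives (6.6).

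If $L(s)=9r$, then $L(s)-B\ge8r$. By (6.4) and (6.6) with $\theta=2$,

$$l_n(s)\ge B+4r-V-C\delta r>B+r>l_n(\bar s).$$

By convexity along rays from $\bar s$, we have $l_n(s)>l_n(\bar s)$ for all $s\notin T$. So minimizers exist, and all of them lie in $T$.

By (6.5), $\bar s+\xi\in T$, and (6.4) gives $l_n(\hat s)\le l_n(\bar s+\xi)\le B-V/2+C\gamma r$. By (6.4) and (6.6) with $\theta=1$, $l_n(\hat s)\ge B-V/2-C\delta r$. With Lemma 4.5(d), this proves the assertion about $l_n(\hat s)$.

It remains to recover the loss from the value of the minimum, in the spirit of Chatterjee [7]. The upper bound on $l_n(\hat s)$ and (6.4) give

$$\langle\xi,\hat s-\bar s\rangle\ge L(\hat s)-B+V/2-C\gamma r.$$

Substituting in (6.6),

$$(\theta-1)\{L(\hat s)-B-\theta V/2\}\le C\delta r.$$

The choices $\theta=1\pm\sqrt\delta$ give $|L(\hat s)-B-V/2|\le C\sqrt\delta\,r$. Lemma 4.5(d) completes the proof. ∎

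*Proof of Lemma 4.7.* Let $h_j=\min(|\hat s-f|(X_j),1)$. By Condition 1 and Lemmas 4.4–4.6,

$$|\hat\psi_j-\psi_j|+|\hat w_j-w_j|\le Ch_j,\qquad P_nh^2\le Cr,\qquad\hat\tau\le Cnr.$$

By the Cauchy–Schwarz inequality,

$$P_nh|\psi|K(X,X)\le C(rN\hat\tau)^{1/2}\le C\epsilon nr,\qquad P_nh^2K(X,X)\le CNr\le C\epsilon nr.\tag{6.7}$$

(a) We may assume that all the $\hat s_i$ exist, since otherwise $\hat L_n=+\infty$. Apply Lemma 4.2 with $t=\psi_iK_{X_i}/n$ and $b=C\ell N/n\le C\epsilon$. Then $\tilde w_j\le w_j+Ch_j+C\epsilon$. Summing over $i$,

$$n\{\hat L_n-l_n(\hat s)\}\ge2P_n\hat\psi\psi K(X,X)-P_n\tilde wQ,\qquad Q(x)=n^{-1}\sum_i\psi_i^2K(X_i,x)^2.$$

By (6.7), the first term is at least $2\hat\tau-C\epsilon nr$. By Lemma 4.5(a) and (b),

$$P_nwQ\le(1+C\epsilon)\hat\tau,\qquad P_nQ\le C\hat\tau,\qquad\|Q\|_\infty\le C\ell^2N.$$

Hence $P_nhQ\le C(r\ell^2N\hat\tau)^{1/2}\le C\epsilon nr$, and so $P_n\tilde wQ\le\hat\tau+C\epsilon nr$. Now use Lemma 4.5(c).

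(b), (c) For numbers $g_1,\dots,g_n$, define the operator $H[g]$ on $S$ by $\langle s,H[g]t\rangle=P_n(gst)$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. By Lemma 4.5(b), $\|H[g]\|\le C\max_i|g_i|$ and

$$\|H[g]\|_2^2=n^{-2}\sum_{i,j}g_ig_jK(X_i,X_j)^2\le n^{-2}\sum_{i,j}g_i^2K(X_i,X_j)^2\le CNP_ng^2.$$

Put $\Sigma=H[\hat\psi^2]$, $\hat H=H[\hat w+\kappa]$, and $H_0=H[w+\kappa]$. Then

$$n\{\hat L_n^{(\kappa)}-l_n(\hat s)\}=\operatorname{tr}(\hat H^{-1}\Sigma).$$

By (6.7) and Lemma 4.5(c), $|\operatorname{tr}\Sigma-\tau|\le C\epsilon nr$. Since $\Sigma$ is nonnegative definite, $\|\Sigma\|_2^2\le\|\Sigma\|\operatorname{tr}\Sigma\le C\ell^2nr$. By Lemma 4.5(b), $\|H_0^{-1}-I\|\le C(\epsilon+\kappa)$, and therefore

$$|\operatorname{tr}(H_0^{-1}\Sigma)-\tau|\le C(\epsilon+\kappa)nr.$$

Finally, $\|\hat H-H_0\|_2\le C\sqrt{Nr}$, so

$$|\operatorname{tr}\{(\hat H^{-1}-H_0^{-1})\Sigma\}|\le\|\hat H^{-1}\|\,\|H_0^{-1}\|\,\|\hat H-H_0\|_2\,\|\Sigma\|_2\le C\|\hat H^{-1}\|\,\epsilon nr.$$

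In case (b), $\hat H\ge c\kappa I$. In case (c), $\|\hat H-I\|\le C(\epsilon+\sqrt{Nr})\le1/2$. This proves both parts. ∎
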